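# CONSTRAINED OPTIMIZATION WITH ANALYTIC DATA: EXACT SOLVABILITY NEAR ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Summary.** The infimum of a problem with tolerance may be smaller than its classical infimum. We study this gap for finitely many equality constraints that are analytic on a convex compactification, assuming neither normality nor controllability. Using the Kakeya maximal estimate from a 2026 manuscript of OpenAI, we prove the following for almost every feasible right-hand side. A random perturbation of size $r$ makes the infimum with tolerance attainable, to any fixed accuracy, by exactly feasible points, with probability at least a negative power of $\log(1/r)$. Hence there is no gap almost everywhere if the classical value function has a very weak integral modulus of continuity. We also describe the exceptional right-hand sides in terms of polynomial cusps. If the Kakeya estimate holds with the conjectured sharp power of the logarithm, they always form a null set.

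**Keywords:** constrained optimization, tolerance, infimum gap, relaxed controls, penalty functions, Kakeya maximal function.

**AMS Classification:** 49J45, 49K40, 42B25, 65K10.

## 1. MOTIVATION AND DEFINITIONS

Roubíček [16] posed constrained problems "with tolerance" and showed that they are stable and can be approximated by penalization with no qualification of the data. Two of his results do need a qualification. Proposition 1.1 of [16] identifies the infimum with tolerance with the classical one, and Theorem 4.4 of [16] removes the stability condition linking discretization to penalty. The latter requires a constraint set with interior, so it excludes equations such as the terminal condition in [16; Example 6.1]. We ask what can be said about equations for *almost every* right-hand side.

For one inequality, monotonicity leaves only countably many levels with a gap. For equations, the known criteria assume normality or a related condition on the individual problem; see Warga [18] and [1, 6, 14]. Sard's theorem cannot supply such conditions for almost all data. In infinite dimension it fails already for cubic polynomials [10], and it fails even on compact sets with exponentially decaying widths, unless the decay is fast enough [11].

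This paper has three aims. The first is a substitute for Sard's theorem that holds for all analytic data (Theorem 3.1), together with a resulting no-gap theorem (Theorem 3.2). The second is a geometric description of the exceptional right-hand sides (Theorem 3.3). The third is to show that they form a null set. We reach the third aim only conditionally (Theorem 3.4), since the proof needs the Kakeya estimate with half the logarithmic exponent of [13].

Let $\bar X$ be a nonempty, metrizable, compact, convex subset of a locally convex space. Let $X^1\subset X^2\subset\dots\subset X\subset\bar X$, and let $f:\bar X\to\mathbb R$ and $g:\bar X\to\mathbb R^m$ be continuous. Below, $\psi$ denotes an affine map into $\bar X$ from a simplex with nonempty interior in a Euclidean space. We assume throughout:

(1.1) every $\psi$ is a uniform limit of continuous maps, each with values in some $X^k$;

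(1.2) every $g\circ\psi$ extends real-analytically to a neighbourhood of the simplex.

We call $g$ *polynomial of degree $d\ge1$* if every $g\circ\psi$ is a polynomial of degree at most $d$. The model case is that of piecewise constant, ordinary and relaxed controls (Example 6.1). If $X$ is convex and dense, (1.1) holds with $X^k$ the convex hull of the first $k$ terms of a dense sequence in $X$.

For $y\in\mathbb R^m$ consider the problem

$(P_y)$  minimize $f(x)$ on $X$ with tolerance subject to $g(x)$ meets $\{y\}$ with tolerance.

Its infimum and the classical value are
$$\inf(P_y)=\sup_{\varepsilon>0}\,\inf\{f(x);\ x\in X,\ |g(x)-y|<\varepsilon\},$$
$$v(y)=\inf\{f(x);\ x\in X,\ g(x)=y\},$$
where $\inf\emptyset=+\infty$. By (1.1), $X$ is dense, so $\inf(P_y)$ is the minimum of $f$ on the fibre $g^{-1}(y)\subset\bar X$; cf. [16; Proposition 5.1]. The *gap set* is
$$G(f)=\{y;\ \inf(P_y)<v(y)\}.$$

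**Definition 1.1.** *For an open set $W\subset\bar X$ put*
$$N(W)=\bigcup_k\operatorname{int}\,g(W\cap X^k).$$
*A point $y$ is exceptional if $y\in g(W)\setminus N(W)$ for some open $W$. The set of exceptional points is denoted by $Z$.*

The set $Z$ does not depend on $f$. Taking $W=\{f<\inf(P_y)+\varepsilon\}$, we see that
$$G(f)\subset Z\quad\text{for every continuous }f.\tag{1.3}$$

We write $|A|$ for Lebesgue measure, $B(y,r)$ for an open ball, and $L(r)=\log(1/r)$. The constants $c,C>0$ may change from line to line.

## 2. CUSPS CONTAINED IN AN OPEN SET

**Definition 2.1.** *Let $D,K$ be positive integers. A $(D,K)$-cusp with tip $y$ is a set*
$$\bigcup_{0<s\le1/K}B(p(s),s^K),$$
*where $p(s)=\sum_{i=0}^Db_is^i$, $b_i\in\mathbb R^m$, $|b_i|\le K$ and $b_0=y$. For an open set $N$, let $T_{D,K}(N)$ be the set of tips of $(D,K)$-cusps contained in $N$. A compact set $S$ is a cusp set if $S\subset T_{D,K}(\mathbb R^m\setminus S)$ for some $D,K$.*

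These are the cusps of Pawłucki and Pleśniak [15]. The conditions $\operatorname{dist}(p(s),\mathbb R^m\setminus N)\ge s^K$ are closed in $p$. Thus $T_{D,K}(N)$ is compact, and $T_{D,K}(N)\setminus N$ is a cusp set.

For a function $\varphi$ on $\mathbb R^{n+1}$ and $e\in S^n$, let $\mathcal K_\delta\varphi(e)$ be the supremum of the averages of $|\varphi|$ over tubes of length $1$ and radius $\delta$ parallel to $e$. Let $(K_\alpha)$ be the assertion that, for all $n\ge1$ and $0<\delta\le1$,
$$\int_{S^n}(\mathcal K_\delta\varphi)^{n+1}\le C_n\Big(\log\frac2\delta\Big)^{\alpha n}\int_{\mathbb R^{n+1}}|\varphi|^{n+1}.$$

The assertion $(K_2)$ is Corollary 9.1 of OpenAI's manuscript [13]. We use it as stated by He and Jian [7; (4.1)]. It enters Corollary 2.1(i) and, through it, Theorems 3.1, 3.2 and 4.1. The assertion $(K_1)$ is the sharp form of the Kakeya maximal conjecture; see [5]. Its case $n=1$ is Córdoba's theorem [4].

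**Proposition 2.1.** *Assume $(K_\alpha)$. For every open $N\subset\mathbb R^m$, $0<r\le1/2$ and $\lambda>0$,*
$$\big|\{y\in T_{D,K}(N);\ |N\cap B(y,r)|\le\lambda r^m\}\big|\le C\lambda L(r)^{(\alpha-1)mD},$$
*with $C$ independent of $N$, $r$ and $\lambda$.*

We borrow the lifting of polynomial curves to lines from Nadjimzadah [12] (see also [7; Sec. 4]), and the projective exchange of positions and directions from Tao [17]. The additional step is to use about $L(r)$ scales of each cusp in a single application of $(K_\alpha)$. This is what replaces $\alpha$ by $\alpha-1$.

*Proof.* Let $A$ be the compact set on the left, and put
$$U=N\cap\bigcup_{y\in A}B(y,r/2).$$
Since $A$ is bounded by $K$, a maximal $r/2$-separated subset of $A$ has at most $Cr^{-m}$ points. The balls of radius $r$ about these points cover $U$. Therefore
$$|U|\le C\lambda.\tag{2.1}$$

Put $t=r/(2DK+2)$. Let $y\in A$, and let $p$ define a cusp in $N$ with tip $y$. As $|p(s)-y|\le DKs$ for $0\le s\le1$, we have
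$$B(p(s),t^{2K})\subset U\quad\text{for }t^2\le s\le t.\tag{2.2}$$

Put $n=mD$ and define $\Pi_s:(\mathbb R^m)^D\to\mathbb R^m$ by $\Pi_s\zeta=\sum_{i=0}^{D-1}s^i\zeta_i$. Take any
$$\rho=(\rho_0,\dots,\rho_{D-1})\in\{y\}\times[0,1]^{n-m}.$$
Set $\rho_D=0$ and $\theta_i=b_{i+1}-\rho_{i+1}$ for $0\le i<D$. Telescoping gives $\Pi_s(\rho+s\theta)=p(s)$.

The line $\zeta(\tau)=\tau\rho+t^2\theta$ therefore satisfies
$$\Pi_{t^2/\tau}\big(\zeta(\tau)/\tau\big)=p(t^2/\tau),\qquad|\zeta(\tau)|\le C_1\tau\qquad(t\le\tau\le1),$$
with $C_1=C_1(m,D,K)$. Define
$$\Omega=\{(\zeta,\tau);\ t\le\tau\le1,\ |\zeta|\le(C_1+1)\tau,\ \Pi_{t^2/\tau}(\zeta/\tau)\in U\},$$
and let $\varphi(\zeta,\tau)=1/\tau$ on $\Omega$ and $\varphi=0$ elsewhere. Integrating first in $\zeta_0$, we see that the section of $\Omega$ at height $\tau$ has measure at most $C\tau^n|U|$. Thus
$$\int\varphi^{n+1}\le C|U|\,L(t).\tag{2.3}$$

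Let $\delta=t^{2K+1}/D$. If $t\le\tau\le1$ and $|\zeta-\zeta(\tau)|<\delta$, then
$$|\Pi_{t^2/\tau}(\zeta/\tau)-p(t^2/\tau)|<D\delta/t=t^{2K}.$$
Hence $(\zeta,\tau)\in\Omega$ by (2.2). The integral of $\varphi$ over these points equals $c\delta^nL(t)$. They are covered by a bounded number of unit tubes of radius $\delta$ parallel to $(\rho,1)$. So $\mathcal K_\delta\varphi\ge cL(t)$ in that direction.

As $\rho$ ranges over $A\times[0,1]^{n-m}$, these directions fill a subset of $S^n$ of measure at least $c|A|$. By $(K_\alpha)$ and (2.3),
$$|A|\,L(t)^{n+1}\le C\big(\log(2/\delta)\big)^{\alpha n}|U|\,L(t).$$
Both $L(t)$ and $\log(2/\delta)$ are comparable with $L(r)$, so (2.1) completes the proof. □

**Corollary 2.1.** *Let $N$ be open and $T=T_{D,K}(N)$.*

(i) *For almost every $y\in T$ and all sufficiently small $r$,*
$$|N\cap B(y,r)|\ge r^mL(r)^{-mD-2}.$$

(ii) *If $(K_1)$ holds, then $|T\setminus N|=0$. In particular, every cusp set is then null.*

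*Proof.* For (i), apply Proposition 2.1 with $\alpha=2$, $r=2^{-j}$ and $\lambda=j^{-mD-3/2}$. The resulting sets have measure at most $Cj^{-3/2}$, so almost every $y$ lies in only finitely many of them. Intermediate radii follow by monotonicity, with the spare factor $j^{1/2}$ absorbing the constants.

For (ii), Lebesgue's density theorem gives $r^{-m}|N\cap B(y,r)|\to0$ for almost every $y\notin N$. Proposition 2.1 with $\alpha=1$ and Fatou's lemma yield $|T\setminus N|\le C\lambda$ for every $\lambda>0$. □

## 3. THE INFIMUM FOR ALMOST ALL RIGHT-HAND SIDES

The theorems of this section are proved in Sec. 5.

**Theorem 3.1.** *There is a null set $Z_0\subset\mathbb R^m$, independent of $f$, with the following property. For each $y\notin Z_0$ and $x\in g^{-1}(y)$ there is an exponent $a$ such that, for every open $W\ni x$ and all sufficiently small $r$,*
$$|N(W)\cap B(y,r)|\ge r^mL(r)^{-a}.\tag{3.1}$$
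*If $g$ is polynomial of degree $d$, one can take $a=md+2$.*

In particular, let $y\in g(\bar X)\setminus Z_0$ and $\varepsilon>0$. Choose for $x$ a minimizer of $f$ on the fibre. Then $v<\inf(P_y)+\varepsilon$ on an open subset of $B(y,r)$ of measure at least $r^mL(r)^{-a}$. For $C^\infty$ data, by contrast, $v$ can be $+\infty$ almost everywhere although $g(\bar X)$ has interior (Example 6.2).

**Theorem 3.2.** *Suppose that $w=\arctan v$ is measurable, where $\arctan(+\infty)=\pi/2$. Put*
$$\omega(r)=\sup_{|h|\le r}\int|w(y+h)-w(y)|\,dy.$$
*If $\liminf_{r\to0}\omega(r)L(r)^a=0$ for every $a>0$, then $\inf(P_y)=v(y)$ for almost every $y$.*

The hypothesis concerns only the classical problem and ignores null sets. It holds if $w-\pi/2$ has bounded variation or lies in a Sobolev space $W^{\gamma,1}$, however small $\gamma>0$ is.

The next theorem uses no Kakeya estimate.

**Theorem 3.3.** (i) *Either $g(\bar X)$ is null, or $Z$ is contained in a countable union of cusp sets.*

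(ii) *Every cusp set in $\mathbb R^m$ is contained in $G(f)$ for some problem with $X$ convex, $f$ quadratic and $g$ polynomial.*

*Consequently, for each $m$ the following statements are equivalent:*

(a) *$|Z|=0$ for all data satisfying (1.1) and (1.2);*

(b) *$|G(f)|=0$ for all such data with polynomial $f$ and $g$;*

(c) *every cusp set in $\mathbb R^m$ is null.*

**Theorem 3.4.** *If $(K_1)$ holds, then $|Z|=0$. Under this hypothesis there is therefore a single null set outside which $\inf(P_y)=v(y)$ for all continuous costs $f$.*

## 4. NUMERICAL APPROXIMATION OF THE INFIMUM

By Theorem 3.1, a tolerance $r$ can be replaced by polylogarithmically many exactly constrained problems.

**Theorem 4.1.** *Let $y\in g(\bar X)\setminus Z_0$, and let $a$ be the exponent in (3.1) for a minimizer of $f$ on $g^{-1}(y)$. Let $y_1,\dots,y_{M(r)}$ be independent and uniformly distributed in $B(y,r)$, where $M(r)L(r)^{-a}\to\infty$ as $r\to0$. Then $\min_iv(y_i)\to\inf(P_y)$ in probability (in outer probability if $v$ is not measurable).*

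*Proof.* Let $\varepsilon>0$. By the definition of $\inf(P_y)$, we have $v\ge\inf(P_y)-\varepsilon$ on $B(y,r)$ for small $r$. Put $W=\{f<\inf(P_y)+\varepsilon\}$. By (3.1), the probability that no $y_i$ lies in $N(W)$ is at most $\exp(-cM(r)L(r)^{-a})$. □

Off $Z$, the stability condition of [16; Theorem 4.3] is unnecessary. Under $(K_1)$, the next theorem thus applies to almost every feasible $y$.

**Theorem 4.2.** *If $y\in g(\bar X)\setminus Z$, then*
$$\inf_{x\in X^k}\big(f(x)+R\,|g(x)-y|^2\big)\to\inf(P_y)$$
*as $k\to\infty$ and $R\to\infty$ independently.*

*Proof.* The left side is at least the minimum of the same function on $\bar X$. This minimum tends to $\inf(P_y)$ by compactness. Conversely, since $y\notin Z$, for each $\varepsilon>0$ some $X^{k_0}$ contains a point $x$ with $g(x)=y$ and $f(x)<\inf(P_y)+\varepsilon$. This bounds the left side for all $k\ge k_0$ and all $R$. □

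## 5. ANALYTIC MAPS ON THE COMPACTIFICATION

Let $\kappa$ be the largest rank of the derivative of $g\circ\psi$, taken over all $\psi$ and all interior points of their simplices. If $\kappa=0$, then $g$ is constant. Otherwise, by restricting to a suitable subsimplex, fix $\psi:\Delta\to\bar X$ such that $\Delta\subset\mathbb R^\kappa$, $0\in\operatorname{int}\Delta$, and $g\circ\psi$ is an immersion at $0$.

For $x\in\bar X$ put
$$\Phi(s,\sigma)=g\big((1-s)x+s\psi(\sigma)\big).$$
The argument of $g$ is an affine function of $(s,s\sigma)$, which ranges over a simplex. So $\Phi$ is analytic on a connected neighbourhood of $[0,1]\times\Delta$. Its rank is at most $\kappa$ in $(0,1)\times\operatorname{int}\Delta$, and hence throughout that neighbourhood.

**Lemma 5.1.** *If $\kappa<m$, then $g(\bar X)$ is null.*

*Proof.* We may assume $\kappa>0$. The image $M$ under $g\circ\psi$ of a small neighbourhood of $0$ is an analytic graph over $\kappa$ coordinates. It therefore lies in the zero set of a nonzero holomorphic function on a ball in $\mathbb C^m$. Josefson's theorem [8] states that locally pluripolar sets are globally pluripolar. It gives a plurisubharmonic function $u\not\equiv-\infty$ on $\mathbb C^m$ with $u=-\infty$ on $M$. Note that $u$ does not depend on $x$.

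Now fix $x$. Near $(1,0)$ the map $\Phi$ has constant rank $\kappa$, attained already in the variable $\sigma$. By the rank theorem, $\Phi(s,0)\in M$ for $s$ near $1$. Extend $\Phi(\cdot,0)$ holomorphically to a connected neighbourhood of $[0,1]$. Its composition with $u$ equals $-\infty$ on a real interval. Intervals are not polar, so the composition is identically $-\infty$. Thus $u(g(x))=-\infty$.

It remains to show that $\{u=-\infty\}\cap\mathbb R^m$ is null. Using the nonpolarity of $\mathbb R$ in one variable at a time, we find a real point where $u$ is finite. On each real line through that point, the set $\{u=-\infty\}$ is polar and so has length zero. Integration in polar coordinates finishes the proof. □

**Lemma 5.2.** *Let $\kappa=m$. For each $x\in\bar X$ there is $D$ such that, for every open $W\ni x$, we have $g(x)\in T_{D,K}(N(W))$ for some $K$. If $g$ is polynomial of degree $d$, one can take $D=d$.*

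*Proof.* Put $A(s)=\partial_\sigma\Phi(s,0)$. The analytic function $\det A$ is nonzero at $s=1$, so it vanishes at $0$ to a finite order $q\ge0$. Hence, for small $s>0$,
$$\|A(s)^{-1}\|\le Cs^{-q},\qquad|\Phi(s,\sigma)-\Phi(s,0)-A(s)\sigma|\le C|\sigma|^2.$$

For small $s$, the compact set $(1-s)x+s\psi(\Delta)$ lies in $W$. By (1.1) there are $k$ and a continuous map $\psi_s:\Delta\to W\cap X^k$ with
$$|g(\psi_s(\sigma))-\Phi(s,\sigma)|\le s^{2q+2}\qquad(\sigma\in\Delta).$$

Let $|z-\Phi(s,0)|<s^{2q+2}$. On the ball $|\sigma|\le s^{q+1}$, the values of the continuous map
$$\sigma\mapsto\sigma+A(s)^{-1}\big(z-g(\psi_s(\sigma))\big)$$
have norm at most $Cs^{q+2}$. For small $s$ it maps this ball into itself. Brouwer's theorem gives $z\in g(W\cap X^k)$. Thus
$$B(\Phi(s,0),s^{2q+2})\subset N(W).$$

Let $p$ be the Taylor polynomial of $\Phi(\cdot,0)$ at $0$ of degree $D=2q+2$. In the polynomial case take $p=\Phi(\cdot,0)$ and $D=d$. Then $p(0)=g(x)$ and $p(s)-\Phi(s,0)=O(s^{2q+3})$. So $B(p(s),s^{2q+3})\subset N(W)$ for small $s$, and any sufficiently large $K$ will do. □

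Fix a countable base $\{W_i\}$ of the topology of $\bar X$. Note that $N(W)$ increases with $W$.

*Proof of Theorem 3.1.* If $\kappa<m$, take $Z_0=g(\bar X)$ and use Lemma 5.1. If $\kappa=m$, let $Z_0$ be the union, over all $i,D,K$, of the null sets that Corollary 2.1(i) removes from $T_{D,K}(N(W_i))$. Given $x$ and $W$, choose $W_i$ with $x\in W_i\subset W$. Lemma 5.2 then gives (3.1) with $a=mD+2$. □

*Proof of Theorem 3.2.* Put
$$E_j(r)=\Big\{y;\ \int_{B(0,r)}|w(y+h)-w(y)|\,dh\ge r^mL(r)^{-j}\Big\}.$$
Fubini's theorem and Chebyshev's inequality give $|E_j(r)|\le C\omega(r)L(r)^j$. Hence $E_j=\bigcap_{0<r\le1/j}E_j(r)$ is null for each $j\ge3$.

Let $y\in G(f)\setminus Z_0$, and choose $b$ with $\inf(P_y)<b<v(y)$. On $N(\{f<b\})$ we have $w<\arctan b<w(y)$. By (3.1), the integral defining $E_j(r)$ is at least $cr^mL(r)^{-a}$ for small $r$. So $y\in E_j$ for large $j$. Therefore $G(f)\subset Z_0\cup\bigcup_{j\ge3}E_j$. □

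*Proof of Theorem 3.3.* (i) If $\kappa<m$, use Lemma 5.1. If $\kappa=m$, Lemma 5.2 gives
$$Z\subset\bigcup_{i,D,K}\big(T_{D,K}(N(W_i))\setminus N(W_i)\big),$$
and each term is a cusp set.

(ii) Let $S\ne\emptyset$ be a cusp set with parameters $D,K$. Let $\Gamma$ be the compact set of polynomials defining $(D,K)$-cusps that avoid $S$ and have their tips in $S$. Use the norm $\|p\|=\max_{[0,1]}|p|$. We shall round mixtures of elements of $\Gamma$ to high order, by a device related to Kupka's example [10].

Choose finite $2^{-k}$-nets $\Gamma_k\subset\Gamma$. Form a tree whose nodes of level $k\ge1$ are the sequences $\nu=(p_1,\dots,p_k)$ with $p_j\in\Gamma_j$ and $\|p_j-p_{j+1}\|\le2^{1-j}$. Write $|\nu|=k$ and $p_\nu=p_k$, and let $\nu^-$ be the parent of $\nu$. Attach any $p_\emptyset\in\Gamma$ to the root. Every node has a child, and
$$\|p_\nu-p_{\nu^-}\|\le C2^{-|\nu|}.$$
The limits of $p_\nu$ along infinite branches are exactly the elements of $\Gamma$.

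Let $\bar X$ consist of all $x=(x_*,(x_\nu))$ with coordinates in $[0,1]$ such that $x_\emptyset=1$ and each $x_\nu$ is the sum of the coordinates of the children of $\nu$. This set is convex, compact and metrizable in the product topology, and $\sum_{|\nu|=k}x_\nu=1$ for each $k$. The subset $X=\{x_*>0\}$ is convex and dense, so (1.1) holds for suitable $X^k$.

Put $E=K+1$ and $\gamma_k=2^{-k/E}$. Let $\phi$ be the polynomial of degree $2E-1$ such that $\phi$ vanishes to order $E$ at $0$ and $1-\phi$ vanishes to order $E$ at $1$. Define
$$\iota_k(x)=\sum_{|\nu|=k}x_\nu(1-x_\nu),\qquad f(x)=x_*+\sum_{k\ge1}\gamma_k\iota_k(x),$$
$$Q_x=p_\emptyset+\sum_{\nu\ne\emptyset}\phi(x_\nu)(p_\nu-p_{\nu^-}),\qquad g(x)=Q_x(f(x)).$$
Both series converge uniformly, because $0\le\iota_k\le1$ and $|\phi(t)|\le Ct$ on $[0,1]$. Thus $f$ and $g$ are continuous, $f$ is quadratic, and $g$ is polynomial of degree $2E-1+2D$.

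Suppose that $x_*=0$ and $(x_\nu)$ is the indicator of a branch with limit $p$. Then $f(x)=0$ and $g(x)=p(0)$. Hence $\inf(P_y)=0$ for all $y\in S$.

For arbitrary $x$, the nodes with $x_\nu>1/2$ form a chain starting at the root. Let $p\in\Gamma$ be the polynomial at its last node, or its limit if the chain is infinite. On $[0,1]$ we have $|\phi(t)-\mathbf 1_{t>1/2}|\le C(t(1-t))^E$. Telescoping along the chain gives
$$\|Q_x-p\|\le C_2\sum_k2^{-k}\sum_{|\nu|=k}\big(x_\nu(1-x_\nu)\big)^E\le C_2\sum_k(\gamma_k\iota_k(x))^E\le C_2f(x)^E.$$

Put $\varepsilon_0=\min(1/K,1/C_2)$. If $s=f(x)$ lies in $(0,\varepsilon_0)$, then $|g(x)-p(s)|\le C_2s^{K+1}<s^K$, so $g(x)\notin S$. Since $f>0$ on $X$, it follows that $v\ge\varepsilon_0$ on $S$. This proves (ii).

Finally, (a)⇒(b) follows from (1.3), (b)⇒(c) from (ii), and (c)⇒(a) from (i). □

*Proof of Theorem 3.4.* Combine Corollary 2.1(ii), Theorem 3.3(i) and (1.3). □

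## 6. MISCELLANEOUS REMARKS AND EXAMPLES

**Example 6.1.** Consider the control system
$$dz/dt=F(x(t),z(t),t),\qquad z(0)=z_0,\qquad\gamma(z(T))=y,$$
with control values in a compact metric space. Let $X$ be the measurable controls and $\bar X$ the relaxed controls with the weak-star topology [18]. Let $X^k$ be the piecewise constant controls with at most $k$ pieces and free switching times.

Suppose that all relaxed trajectories exist on $[0,T]$ and stay in a compact set. For $z$ in a complex neighbourhood of this set, let $\gamma$ be holomorphic, and let $F$ be bounded, measurable in $t$, continuous in $(x,z)$ and holomorphic in $z$. Put $g(x)=\gamma(z(T))$. This map is continuous on $\bar X$ by [18].

On a simplex of relaxed controls, the equation depends affinely on the barycentric coordinates $\lambda_i$. Holomorphic dependence on parameters gives (1.2).

For (1.1), approximate the vertices by piecewise constant controls $x_i$. Divide $[0,T]$ into $j$ equal intervals, and on each use the $x_i$ successively for the fractions $\lambda_i$ of its length. The resulting control depends continuously on $\lambda$, and its number of pieces is bounded independently of $\lambda$. As $j\to\infty$, it converges to $\sum\lambda_i\delta_{x_i(\cdot)}$ uniformly in $\lambda$.

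The results therefore cover a fixed initial state, measurable time dependence, nonconvex control sets, and full or partial terminal constraints.

**Example 6.2.** Analyticity cannot be replaced by $C^\infty$ smoothness. The following construction is in the spirit of the rank-one surjections of Kaufman [9] and Bates [2].

Let $\bar X=[0,1]^{\mathbb N}$, $X^k=\{x;\ x_j=1/2\text{ for }j>k\}$, $X=\bigcup X^k$ and $f=0$. Put
$$\iota(x)=\sum_jj^{-2}x_j(1-x_j),\qquad b_k=\tfrac29k^{-2}.$$
Choose a smooth function $\beta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Choose smooth functions $\chi_k$ equal to $1$ on $(-\infty,b_{k+1}]$ and to $0$ on $[b_k,\infty)$, with each derivative bounded polynomially in $k$. With $c_{2j-1}=(2^{-j},0)$ and $c_{2j}=(0,2^{-j})$, define
$$g(x)=\sum_k\beta(x_k)\chi_k(\iota(x))\,c_k.$$
This map is continuous on $\bar X$ and $C^\infty$ on every simplex. It maps $\{0,1\}^{\mathbb N}$ onto $[0,1]^2$.

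On $X$ we have $\iota>0$, so only finitely many $\chi_k(\iota)$ are nonzero. If there are any and $k$ is the last such index, then $\iota<b_k$. For $j<k$ this forces $\beta(x_j)\in\{0,1\}$ and $\chi_j(\iota)=1$. Hence $g(X)$ lies in countably many lines. Thus $v=+\infty$ almost everywhere and $\omega\equiv0$, while $\inf(P_y)=0$ on the square. The conclusions of Theorems 3.1 and 3.2 both fail.

**Remark 6.1.** Since cusp sets are nowhere dense, $Z$ is always meagre. For $m=1$ it is countable, because a tip outside $N$ is an endpoint of a component of $N$.

For $m\ge2$, gap sets of polynomial problems can have Hausdorff dimension arbitrarily close to $m$. Indeed, the graph of a Hölder function on a cube is a cusp set, as vertical cusps with large $K$ show. For exponent $\eta\in(0,1)$, such a graph can have dimension $m-\eta$ (take the product of a curve from [3] with a cube). Theorem 3.3(ii) now applies.

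**Remark 6.2.** One may add an inequality $h(x)\le b$ with $h$ continuous on $\bar X$, such as a pointwise state constraint. For $y\notin Z$ there is then no gap for all but countably many $b$.

To see this, note that the minimum of $f$ on $g^{-1}(y)\cap\{h\le b\}$ is a monotone extended-real function of $b$. At a point of continuity where it is finite, it is approached by points of the fibre with $h<b$. Since $y\notin Z$, these points are limits of points of $X$ that satisfy $g=y$ exactly.

## References

[1] *N. Augier, M. Korda, R. Rios-Zertuche:* Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.

[2] *S. M. Bates:* On smooth rank-1 mappings of Banach spaces onto the plane. J. Differential Geom. 37 (1993), 729–733.

[3] *A. S. Besicovitch, H. D. Ursell:* Sets of fractional dimensions (V). J. London Math. Soc. 12 (1937), 18–25.

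[4] *A. Córdoba:* The Kakeya maximal function and the spherical summation multipliers. Amer. J. Math. 99 (1977), 1–22.

[5] *R. J. Fernández-Delgado, M. de la Salle:* A construction of Kakeya sets in arbitrary dimension. arXiv:2607.14824.

[6] *G. Fusco, M. Motta:* Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints. arXiv:2102.01467.

[7] *Y. He, C. Jian:* Curved Kakeya and Nikodým sets under Bourgain's condition. arXiv:2612.20861.

[8] *B. Josefson:* On the equivalence between locally polar and globally polar sets for plurisubharmonic functions on $\mathbb C^n$. Ark. Mat. 16 (1978), 109–115.

[9] *R. Kaufman:* A singular map of a cube onto a square. J. Differential Geom. 14 (1979), 593–594.

[10] *I. Kupka:* Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds. Proc. Amer. Math. Soc. 16 (1965), 954–957.

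[11] *A. Lerario, L. Rizzi, D. Tiberio:* Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296.

[12] *A. Nadjimzadah:* Lifting curved Kakeya sets to linear Kakeya sets. arXiv:2609.06299.

[13] *OpenAI:* Local smoothing for the Euclidean wave equation. Manuscript, 25 October 2026.

[14] *M. Palladino, F. Rampazzo:* A geometrically based criterion to avoid infimum-gaps in optimal control. arXiv:1909.05385.

[15] *W. Pawłucki, W. Pleśniak:* Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. Math. Ann. 275 (1986), 467–480.

[16] *T. Roubíček:* Constrained optimization: A general tolerance approach. Aplikace matematiky 35 (1990), 99–128.

[17] *T. Tao:* The Bochner–Riesz conjecture implies the restriction conjecture. Duke Math. J. 96 (1999), 363–375.

[18] *J. Warga:* Optimal Control of Differential and Functional Equations. Academic Press, New York, 1972.
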